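# Superpolynomial Convergence of Monte Carlo Bayesian Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Monte Carlo Bayesian reinforcement learning (MC-BRL) replaces the prior over models by $K$ independent samples and plans in the resulting discrete POMDP. Wang, Won, Hsu and Lee (2012) bounded its regret by a quantity that grows with the size of the computed policy and decays as $K^{-1/2}$. This paper shows that, in fully observable worlds, the same algorithm almost always converges much faster. For tabular MDPs and many structured families, the regret due to sampling is $O(\exp(-K^c))$, with $c>0$, for almost every reward and prior. For an arbitrary family of finite MDPs and an arbitrary reward, it is $O(K^{-1-c})$ for almost every prior. Neither bound involves the policy size or assumes a margin condition. Examples show that exceptional tasks exist, that the rate is not exponential in general, and that partial observability can hold the rate at $1/K$.

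## 1. Introduction

Bayesian reinforcement learning (BRL) asks for the policy with the highest expected reward under a prior over models. The prior usually has infinite support, which makes planning difficult. MC-BRL (Wang et al., 2012) draws $K$ models from the prior and plans as if the true model were one of them. The planner's state space grows linearly with $K$, so it matters how large $K$ must be.

The known guarantee calls for at least order $1/\varepsilon^2$ samples to reach regret $\varepsilon$, and for more if the computed policy is large. That is the cost of estimating values to accuracy $\varepsilon$. A planner, however, only needs to rank actions correctly.

Our analysis starts from a counting observation. In a fully observable world, the posterior depends on the history only through transition counts, so only polynomially many posteriors arise in $t$ steps. If none of them is extremely close to a tie between actions, polynomially many samples settle all decisions in the first $t$ steps. Later mistakes are discounted by $\gamma^t$. The difficulty is to exclude near-ties. An action gap is a difference of two maxima over infinitely many policies, and it need not respond to a change in the reward.

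We show that, for almost every reward and prior, the action gaps shrink at most polynomially with depth. As a result, $\mathrm{polylog}(1/\varepsilon)$ samples suffice. The main ingredient is a structural property of fully observable BRL: along a line of priors, the curvature of the optimal value consists entirely of kinks, and a few kinks carry most of it. This property also gives a rate faster than $1/K$ with no condition on the family of MDPs or on the reward.

## 2. Background

### 2.1. Models and Policies

A task has finite sets $S$ and $A$ of states and actions, a fixed initial state, a known reward $R(s,a,s')$ and a discount factor $\gamma\in(0,1)$. The unknown model $\theta$ lies in a compact set $\Theta\subset\mathbb R^d$ and has prior $b$. In a *fully observable* task, the agent sees the state, and the $d=|S|^2|A|$ coordinates $\theta_{sas'}$ are the transition probabilities. In a *partially observable* task, $\theta$ also lists the probabilities of observations from a finite set $O$.

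We write $\mu(f)=\int f\,d\mu$ and $\|f\|=\max_\Theta|f|$. A policy maps histories to actions. This covers both policy graphs and $\alpha$-vector policies. Let $v_\pi(\theta)$ be the value of policy $\pi$ in model $\theta$. Then $\|v_\pi\|\le V_{\max}=\max|R|/(1-\gamma)$. The Bayesian value is $V_\pi=b(v_\pi)$, and $\pi^\star$ denotes a maximizer. Maximizers exist because the set of policies is compact in the product topology and $\pi\mapsto v_\pi$ is continuous.

### 2.2. Related Works

The analysis of Wang et al. (2012), like those of PEGASUS (Ng & Jordan, 2000) and DESPOT (Somani et al., 2013), rests on uniform convergence of policy values. Later work on meta reinforcement learning studies the same sampling question with a finite horizon. Tamar et al. (2022) obtain bounds from the stability of regularized policies. Rimon et al. (2022) estimate the prior density. Ye et al. (2023) compete with Markov policies using order $1/\varepsilon^2$ sampled tasks. None of these bounds decays faster than $K^{-1/2}$. In classification, Hanneke & Xu (2025) prove that empirical risk minimization over an infinite VC class has the exact distribution-dependent rate $o(K^{-1/2})$. Propositions 3 and 4(b) below are analogues of that result.

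Faster rates are known under gap, margin or growth assumptions (Farahmand, 2011; Hu et al., 2021; Yang & Yuan, 2026). Sample average approximation over a finite decision set converges exponentially (Kleywegt et al., 2002). This covers BRL with a fixed finite horizon, but the exponent depends on the smallest gap, which may vanish arbitrarily fast as the horizon grows. Our passage from gaps to regret follows this literature. Our contribution is to prove the required gap bound at all depths of the infinite-horizon problem.

We borrow the treatment of "almost every" from prevalence (Hunt et al., 1992) and smoothed analysis (Spielman & Teng, 2004). One step of the proof is an isolation argument in the style of Mulmuley et al. (1987) and Beier & Vöcking (2006). Such arguments need competing solutions to respond differently to a perturbation. This is automatic for binary decision vectors, whereas in BRL it is the main thing to prove.

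## 3. Monte Carlo BRL on Generic Tasks

### 3.1. Algorithm

MC-BRL draws $K$ models independently from $b$. Let $\hat b$ be their empirical distribution. In the POMDP whose hidden variable is the sample index, $\pi$ has value $\hat V_\pi=\hat b(v_\pi)$. A solver returns a policy $\hat\pi$ with

$$\max_\pi\hat V_\pi-\hat V_{\hat\pi}\le\delta. \tag{1}$$

If $\hat\pi$ is a policy graph with $|\hat\pi|$ nodes, Theorem 1 of Wang et al. (2012) states that, with probability at least $1-\tau$,

$$V_{\pi^\star}-V_{\hat\pi}\le 2V_{\max}\sqrt{\frac{2\big((|\hat\pi||O|+2)\ln|\hat\pi|+|\hat\pi|\ln|A|+\ln(4/\tau)\big)}{K}}+\delta. \tag{2}$$

Here $O=S$ in the fully observable case.

We leave the algorithm unchanged. The perturbations below only specify which tasks our bounds cover. Sampling, planning and regret always refer to one and the same task.

### 3.2. Generic Rewards and Priors

Suppose that $\Theta$ is a convex polytope, and let $\lambda$ be the uniform distribution on it. Given a degree $M$, let $\rho_1,\dots,\rho_J$ be the measures whose densities with respect to $\lambda$ are the monomials in $\theta$ of degree at most $M$. Starting from any prior $b^0$ and reward $R^0$, define

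$$\beta=b^0+\sum_jx_j\rho_j,\qquad b=\frac{\beta}{\beta(\Theta)},\qquad R(s,a,s')=R^0(s,a,s')+y(s,a), \tag{3}$$

where $x\in(0,\infty)^J$ and $y\in\mathbb R^{S\times A}$. This finite-dimensional family contains tasks arbitrarily close to $(b^0,R^0)$. In the *tabular* case, where $\Theta$ contains all transition functions, it adds finitely many product-Dirichlet components to $b^0$.

We call $\Theta$ *escapable* if each state $s$ has a model $\theta^s\in\Theta$ in which every policy started at $s$ satisfies

$$\sum_{t\ge1}\gamma^t\Pr(s_t=s)<1.$$

It suffices that some model never returns to $s$. Thus the tabular family with $|S|\ge2$ is escapable for every $\gamma$.

### 3.3. Generalization to Arbitrary Model Families

For a general compact $\Theta$ we use infinitely many directions. A sequence of probability measures $\rho_1,\rho_2,\dots$ is *norming* if, for some $D$ and every $k\ge1$, every polynomial $f$ of degree at most $k$ satisfies

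$$\|f\|\le(k+1)^D\max_{j\le(k+1)^D}|\rho_j(f)|. \tag{4}$$

Such a sequence always exists (Section D). For $\sigma>0$, a *smoothing* of $b^0$ is the random prior $b\propto b^0+\sum_jx_j\rho_j$, where the $x_j$ are independent and uniform on $[0,\sigma/j^2]$. It is within $2\sigma$ of $b^0$ in total variation.

## 4. Theoretical Analysis

Our main result replaces the sampling term of (2) by a stretched exponential. The proofs are in the supplementary material at the end of the paper.

**Theorem 1.** *Let the task be fully observable, and let $\Theta$ be an escapable convex polytope. There are a degree $M$ and an exponent $c>0$, depending only on $\Theta$ and $\gamma$, with the following property. For every $b^0$ and $R^0$ and Lebesgue-almost every $(x,y)$ in (3), there is a constant $C$ such that for every $K$, with probability at least $1-Ce^{-K^c}$:*

*(i) every $\hat\pi$ and $\delta$ satisfying (1) satisfy*

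$$V_{\pi^\star}-V_{\hat\pi}\le Ce^{-K^c}+(1+K^{-1/4})\,\delta;$$

*(ii) if $\delta=0$, then $\hat\pi$ acts exactly as $\pi^\star$ does during the first $K^c$ steps.*

For each task covered by the theorem, $O(\ln^{1/c}(1/(\varepsilon\tau)))$ samples reduce the sampling term to $\varepsilon$ with probability $1-\tau$. The bound (2) needs order $1/\varepsilon^2$ samples even for a one-node policy. Since policy size does not appear, running the solver longer can only improve the guarantee.

The next result drops the conditions on $\Theta$ and holds for every reward.

**Theorem 2.** *There is $c>0$, depending only on $|S|$, $|A|$ and $\gamma$, with the following property. Let the task be fully observable, with any compact $\Theta$ and any reward, and let $b$ be a smoothing of any $b^0$. With probability one over the smoothing, there is a constant $C$ such that for every $K$ and $\tau\in(0,1)$, with probability at least $1-\tau$, every $\hat\pi$ and $\delta$ satisfying (1) satisfy*

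$$V_{\pi^\star}-V_{\hat\pi}\le C\left(\frac{\ln(e/\tau)}{K}\right)^{1+c}+2\delta.$$

A smooth problem with a nondegenerate quadratic optimum has regret of order $1/K$. Theorem 2 goes below this rate because the value function of a fully observable task has no smooth curvature (Lemma 2).

For completeness, a standard localization argument covers the remaining tasks.

**Proposition 3.** *For every task, fully or partially observable, and every prior, MC-BRL with $\delta=0$ has expected regret $o(K^{-1/2})$.*

These are statements about a fixed task as $K$ grows. The constants $C$ depend on the task, and the exponents $c$ produced by our proofs may be very small. Unlike (2), our bounds cannot be evaluated from the solver's output, and they do not certify that a particular task is generic.

## 5. Examples

We first check the hypotheses of Theorem 1 on standard domains. We then give two tasks that limit how far the results can be strengthened.

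### 5.1. Chain and Iterated Prisoner's Dilemma

All three fully observable families in the experiments of Wang et al. (2012) are escapable polytopes.

- The full Chain is tabular.
- The semi-tied Chain is a square of two slip probabilities. At one corner both actions always advance, so states 1 to 4 are never revisited. At the opposite corner both always reset, so state 5 is never revisited.
- The Iterated Prisoner's Dilemma is a cube of four cooperation probabilities. A state records the opponent's last move, and it never recurs against an opponent who always plays the other move.

### 5.2. Coin Betting

Let $S=A=\{0,1\}$. Whatever the action, the next state is 1 with probability $\theta\in[0,1]$. Action 1 bets on this outcome at a price $q_s$, so $R(s,a,s')=a(s'-q_s)$. This family is an escapable polytope. The offsets $y$ in (3) affect regret only by changing the prices.

**Proposition 4.** *Let $b$ have a density bounded between two positive constants, and let $\delta=0$.*

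*(a) For every $q_1\in(0,1)$, the expected regret is at least $\exp(-CK^{3/4})$ for some $C$ and all large $K$.*

*(b) For every sequence $\varepsilon_K\to0$, there is a dense set of $q_1\in(0,1)$ for which the expected regret is at least $\varepsilon_KK^{-1/2}$ for infinitely many $K$.*

By (a), the rate in Theorem 1 cannot be made exponential. By (b), "almost every" cannot be replaced by "every", and Proposition 3 is sharp.

### 5.3. Blind Forecasting

This task has a start state, a waiting state, two absorbing states $\pm1$, actions $\pm1$, a single observation and $\gamma=1/2$. In model $\theta\in[-1,1]$, the start state leads to the waiting state with probability $1/2$ and to $\pm1$ with probability $(1\pm\theta)/4$. In the waiting state, action $a$ leads to state $-a$ with probability $1/2$ and otherwise has no effect. Action $a$ in state $z=\pm1$ earns $za$, and all other rewards are zero.

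A policy is an action sequence. Put $\xi=\sum_{t\ge1}2^{-t}a_t$, which can take any value in $[-1,1]$. Then

$$v_\pi(\theta)=\sum_{t\ge1}2^{-t}a_t\Big(\frac\theta2-\frac12\sum_{1\le i<t}2^{-i}a_i\Big)=\frac{\theta\xi}{2}-\frac{\xi^2}{4}+\frac1{12}.$$

The regret is $(\xi-b(\theta))^2/4$, and an exact solver chooses $\xi=\hat b(\theta)$. The expected regret is therefore $\mathrm{Var}_b(\theta)/(4K)$ for every prior. Hence Theorem 2 does not extend to partially observable tasks.

## 6. Conclusion

We have shown that the rate $K^{-1/2}$ describes MC-BRL only on exceptional fully observable tasks. For tabular MDPs and other escapable polytopes, the regret is generically stretched-exponential, and the sampled POMDP reproduces the Bayes-optimal decisions for polynomially many steps.

Several questions remain open. We do not know the best exponent in Theorem 1, whether escapability can be removed, or whether the theorem holds for an unperturbed Dirichlet prior.

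## Supplementary Material

The letter $C$ denotes constants that may change from line to line. Sections A to C concern fully observable tasks.

A history with transition counts $n=(n_{sas'})$ has length $|n|=\sum n_{sas'}$ and likelihood $\ell_n(\theta)=\prod\theta_{sas'}^{n_{sas'}}$. We discard counts with $\ell_n\equiv0$ on $\Theta$ and put $\bar\ell_n=\ell_n/\|\ell_n\|$. A *node* is a pair $(s,n)$, and its depth is $|n|$. There are at most $|S|(t+1)^d$ nodes of depth $t$. For a policy started at a state $s$, $v_\pi$ denotes its value from $s$.

### A. Curvature of the Value Function

Let $F$ be the pointwise maximum of a compact family of affine functions on $\mathbb R$, which we call *lines*. Its second derivative $F''$ is a finite nonnegative measure. The *loss* of a line $l$ at $z$ is $F(z)-l(z)$. We call $z$ *$(L,\kappa)$-regular* if

$$F''([z-r,z+r])\le Lr^\kappa\quad\text{for all }r>0.$$

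The Hardy–Littlewood maximal inequality gives

$$\mathrm{Leb}\{z: z\text{ is not }(L,1)\text{-regular}\}\le 6F''(\mathbb R)/L. \tag{5}$$

**Lemma 1.** *Let $z$ be $(L,\kappa)$-regular, and let $l_0$ be optimal at $z$.*

*(a) A line that is optimal at distance $r$ from $z$ has loss at most $Lr^{1+\kappa}$ at $z$.*

*(b) If a line has loss at most $\Delta$ at $z$, its slope differs from that of $l_0$ by at most $2L^{1/(1+\kappa)}\Delta^{\kappa/(1+\kappa)}$.*

*Proof.* Let $l_1$ be optimal at $z'=z\pm r$. The slopes of $l_0$ and $l_1$ are subgradients of $F$ at $z$ and $z'$, so they differ by at most $Lr^\kappa$. The lines meet between $z$ and $z'$, so $|l_0-l_1|\le Lr^{1+\kappa}$ at both points. This proves (a), and it shows that $F(z\pm r)\le l_0(z\pm r)+Lr^{1+\kappa}$.

The line in (b) lies below $F$ at $z\pm r$. Its slope therefore differs from that of $l_0$ by at most $\Delta/r+Lr^\kappa$. Take $r=(\Delta/L)^{1/(1+\kappa)}$, or let $r\to0$ if $\Delta=0$. ∎

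Fix a reward. Let $\mathcal F$ be the class of functions

$$F(z)=\max_\pi\,(\mu+z\rho)(v_\pi),$$

where $\mu$ is a finite signed measure on $\Theta$ and $\rho$ is a nonnegative measure of mass at most 1. The maximum is over all policies started at a given state, or over those with a given first action.

**Lemma 2.** *There are $\alpha\in(0,1/4]$ and $C$, depending only on $|S|$, $|A|$ and $\gamma$, such that every $F\in\mathcal F$ has the following properties.*

*(a) For each integer $m\ge1$ there is a set $X$ of at most $m$ points with $F''(\mathbb R\setminus X)\le4V_{\max}m^{-4\alpha}$.*

*(b) For $L\ge4V_{\max}$, the points that are not $(L,1+\alpha)$-regular have measure at most $C(V_{\max}/L)^{\alpha/2}$.*

*Proof.* Rescale so that $V_{\max}=1$.

(a) Let $\zeta(m)$ be the supremum, over $F\in\mathcal F$, of the mass of $F''$ that remains after its $m$ largest atoms are removed. All slopes lie in $[-1,1]$, so $\zeta(m)\le2$. Choose $k$ with $\gamma^kP\le1/2$, where $P=|S|(k+1)^d$. Let $Y$ bound the number of $k$-step policies from a given state. We claim that

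$$\zeta(2YPm)\le\zeta(m)/2. \tag{6}$$

Continuations after different histories can be optimized separately. Hence $F=\max_\chi F_\chi$, where $\chi$ ranges over the admissible $k$-step policies and

$$F_\chi=(\text{an affine function})+\gamma^k\sum_{(s,n):\,|n|=k}p_\chi(s,n)\,F_{s,n}.$$

Here $F_{s,n}\in\mathcal F$ is defined by the starting state $s$ and the measures $\bar\ell_n\mu$ and $\bar\ell_n\rho$. The coefficient $p_\chi(s,n)$ is $\|\ell_n\|$ times the number of histories consistent with $\chi$ that end at $(s,n)$. It equals the probability of reaching $(s,n)$ in a model that maximizes $\ell_n$, so it lies in $[0,1]$. Thus one function, $U=\gamma^k\sum_{(s,n)}F_{s,n}$, satisfies $F_\chi''\le U''$ for every $\chi$.

Remove the $m$ largest atoms of each $F_{s,n}''$. This removes at most $Pm$ points and leaves at most $Pm+1$ open intervals. Their total $U''$-mass is at most $\gamma^kP\zeta(m)\le\zeta(m)/2$.

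Suppose that $F=F_\chi$ at two points $z<z'$. Since $F\ge F_\chi$ everywhere, comparing one-sided derivatives gives

$$F''((z,z'))=F'_-(z')-F'_+(z)\le (F_\chi)'_-(z')-(F_\chi)'_+(z)\le U''((z,z')). \tag{7}$$

Consider one of the open intervals, $I$, with left endpoint $z_0\ge-\infty$. There are finitely many $\chi$, so some $\chi$ is optimal at a sequence of points of $I$ decreasing to $z_0$. Let $z_1$ be the supremum of the points of $I$ at which this $\chi$ is optimal. Taking limits in (7) gives $F''((z_0,z_1))\le U''((z_0,z_1))$. Repeat on the part of $I$ to the right of $z_1$, where $\chi$ is never optimal. The process ends after at most $Y$ rounds.

Outside at most $Y-1$ cut points, the $F''$-mass of $I$ is therefore at most $U''(I)$. In all we have removed at most $Pm+(Y-1)(Pm+1)\le2YPm$ points. This proves (6). Iterating from $\zeta(1)\le2$ gives (a), with $4\alpha=\ln2/\ln(2YP)$.

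(b) For a dyadic $r\le1$, apply (a) with $m=\lceil r^{-1/2}\rceil$. The points within distance $r$ of $X$ have measure at most $4r^{1/2}$. The restriction $\nu$ of $F''$ to $\mathbb R\setminus X$ satisfies

$$\int\nu([z-r,z+r])\,dz=2r\,\nu(\mathbb R)\le8r^{1+2\alpha}.$$

By Markov's inequality, $F''([z-r,z+r])\le r^{1+\alpha}$ outside a set of measure $4r^{1/2}+8r^\alpha\le12r^\alpha$.

Fix a dyadic $r_0\le1$ and discard these sets for all dyadic $r\le r_0$. Their total measure is at most $Cr_0^\alpha$. At a remaining point, $F''([z-r,z+r])$ is at most $4r^{1+\alpha}$ for every $r\le r_0$, and at most $2\le2r_0^{-2}r^{1+\alpha}$ for $r>r_0$. The point is thus $(4r_0^{-2},1+\alpha)$-regular. Choose $r_0$ with $4r_0^{-2}\le L<16r_0^{-2}$. ∎

### B. Action Gaps

In this section $\Theta$ is an escapable convex polytope. Fix a state $s$ and distinct actions $a,a'$. Let $\Pi_a$ and $\Pi_{a'}$ be the sets of policies started at $s$ with these first actions. Let $N_\pi(\theta)$ be the expected discounted number of times that $\pi$ takes $a$ in $s$. It is the coefficient of $y(s,a)$ in $v_\pi(\theta)$.

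**Lemma 3.** *There are $M$, $B$ and $\omega_0\in(0,1]$, depending only on $\Theta$ and $\gamma$, such that for all $s,a,a',n$ and all $(\pi,\pi')\in\Pi_a\times\Pi_{a'}$,*

$$\max_{j\le J}\big|\rho_j\big(\bar\ell_n(N_\pi-N_{\pi'})\big)\big|\ge\omega_0(|n|+1)^{-B}.$$

*Proof.* Write $f=N_\pi-N_{\pi'}$. By escapability, $N_\pi(\theta^s)\ge1>N_{\pi'}(\theta^s)$, so $f\not\equiv0$ on $\Theta$.

Consider the convex open set of $\theta\in\mathbb C^d$ in which every transition row has $\ell_1$-norm below $\gamma^{-1/2}$. The contribution of step $i$ to $N_\pi$ is a polynomial bounded by $\gamma^{i/2}$ on this set. Hence $f$ is holomorphic there. By Cauchy's estimates, each derivative of $f$ depends continuously on $(\pi,\pi')$, uniformly on $\Theta$.

Let $\partial^\iota$ denote partial derivatives in coordinates on the affine hull of $\Theta$. For every probability measure $\mu$ on $\Theta$, there are a monomial $g$ and a multi-index $\iota$ with $\mu(g\,\partial^\iota f)\ne0$. Otherwise, by the Weierstrass theorem, $f$ and all these derivatives would vanish on the support of $\mu$, and analyticity would give $f\equiv0$ on $\Theta$.

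The triples $(\pi,\pi',\mu)$ form a compact space, with the weak topology on $\mu$. So there is one integer $m$ such that every triple satisfies

$$|\mu(g\,\partial^\iota f)|>1/m\quad\text{for some monomial }g\text{ and some }\iota\text{ with }\deg g,\ |\iota|\le m. \tag{8}$$

Indeed, these conditions define an increasing open cover. We take $m$ large enough for all of the finitely many $(s,a,a')$.

Form the product of the nonnegative affine functions that define the facets of $\Theta$ and of all coordinates of $\theta$ that are not identically zero on $\Theta$. Let $w$ be its $m$-th power, and let $e$ be the number of affine factors in $w$. Put $t=|n|$ and $r=1/(t+1)$, and let $\theta^*$ maximize $\ell_n$. For $\theta'\in\Theta$, the point $\theta=(1-r)\theta^*+r\theta'$ satisfies $\bar\ell_n(\theta)\ge(1-r)^t\ge1/3$ and $w(\theta)\ge r^ew(\theta')$. A change of variables gives

$$\lambda(\bar\ell_nw)\ge\tfrac13\lambda(w)(t+1)^{-d-e}>0. \tag{9}$$

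Apply (8) with $\mu\propto\bar\ell_nw\lambda$. The polynomial $\bar\ell_nwg$ vanishes to order at least $m$ on the relative boundary of $\Theta$. Integration by parts therefore has no boundary terms, and

$$\big|\lambda\big(f\,\partial^\iota(\bar\ell_nwg)\big)\big|=\big|\lambda(\bar\ell_nwg\,\partial^\iota f)\big|\ge\lambda(\bar\ell_nw)/m. \tag{10}$$

Every coordinate that occurs in $\ell_n$ also occurs in $w$ to the power $m$. By the product rule, $\partial^\iota(\bar\ell_nwg)$ is thus $\bar\ell_n$ times a polynomial of degree at most $M=e+m$, whose coefficients are bounded by $C(t+1)^m$. Expanding this polynomial into monomials in (10), and using (9), proves the lemma with $B=d+e+m$. ∎

For the task (3), define

$$Q(s,n,a)=\max_{\pi\in\Pi_a}\beta(\bar\ell_nv_\pi).$$

This is the Bayes-optimal action value at the node $(s,n)$, multiplied by $\beta(\bar\ell_n)$.

**Lemma 4.** *There is $G$, depending only on $\Theta$ and $\gamma$, such that for almost every $(x,y)$ there is $\varepsilon_0>0$ with*

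$$|Q(s,n,a)-Q(s,n,a')|\ge\varepsilon_0(|n|+1)^{-G}\quad\text{for all nodes }(s,n)\text{ and all }a\ne a'.$$

*Proof.* Countably many unit cubes cover the parameter space, so let $(x,y)$ be uniform on one of them. On this cube $\beta(\Theta)$ and $V_{\max}$ are bounded. The constants $C$ may depend on the cube but not on the node.

Fix $(s,n)$, $a$ and $a'$, and write $Q$ and $Q'$ for the two action values. Put $t=|n|$ and $\omega=\omega_0(t+1)^{-B}$. Let

$$\Psi(\pi)=\beta(\bar\ell_nN_\pi).$$

This is the slope of $\beta(\bar\ell_nv_\pi)$ in the variable $y(s,a)$. It lies in $[0,C]$, is affine in $x$, and does not depend on $y$. An *optimal pair* is a pair $(\pi,\pi')\in\Pi_a\times\Pi_{a'}$ attaining $Q$ and $Q'$. For $\eta\in(0,1]$, let $E$ be the event that some optimal pair has $|\Psi(\pi)-\Psi(\pi')|\le\eta$. This event is closed, by compactness.

*Step 1: $E$ is unlikely.* For $L\ge1$, call $(x,y)$ *good* if, for both $Q$ and $Q'$, it is $(L,1+\alpha)$-regular in each variable $x_j$ and $(L,1)$-regular in the variable $y(s,a)$. As functions of $x_j$, both $Q$ and $Q'$ belong to $\mathcal F$. By Lemma 2(b), (5) and Fubini's theorem, a point fails to be good with probability at most $CL^{-\alpha/2}$.

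Let $E_j$ be the set of good points at which some optimal pair satisfies both

$$|\Psi(\pi)-\Psi(\pi')|\le\eta\qquad\text{and}\qquad\big|\rho_j\big(\bar\ell_n(N_\pi-N_{\pi'})\big)\big|\ge\omega.$$

By Lemma 3, the sets $E_1,\dots,E_J$ cover the good points of $E$.

Take two points of $E_j$ that differ only in $x_j$, by a distance $r$. Let $(\pi_1,\pi_1')$ and $(\pi_2,\pi_2')$ be their pairs, and let $\Psi_1$ and $\Psi_2$ be their slope functions. By Lemma 1(a) in the variable $x_j$, the policies $\pi_2$ and $\pi_2'$ each have loss at most $Lr^{2+\alpha}$ at the first point. Lemma 1(b) in the variable $y(s,a)$ then gives

$$|\Psi_1(\pi_2)-\Psi_1(\pi_1)|\le2Lr^{1+\alpha/2},\qquad|\Psi_1(\pi_2')-\Psi_1(\pi_1')|\le2Lr^{1+\alpha/2}.$$

Consequently,

$$|\Psi_1(\pi_2)-\Psi_1(\pi_2')|\le\eta+4Lr^{1+\alpha/2},\qquad|\Psi_2(\pi_2)-\Psi_2(\pi_2')|\le\eta.$$

For the fixed pair $(\pi_2,\pi_2')$, the difference $\Psi(\pi_2)-\Psi(\pi_2')$ is affine in $x_j$, with slope at least $\omega$ in absolute value. Therefore

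$$\omega r\le2\eta+4Lr^{1+\alpha/2}.$$

If $r\le r_0=(\omega/(8L))^{2/\alpha}$, this forces $r\le4\eta/\omega$. So every segment of length $r_0$ parallel to the $x_j$ axis meets $E_j$ in a set of diameter at most $4\eta/\omega$. It follows that $\Pr(E_j)\le8\eta/(\omega r_0)$. Taking $L=\eta^{-\alpha/4}$ gives

$$\Pr(E)\le C\eta^{\alpha^2/8}+C\omega^{-1-2/\alpha}\eta^{1/2}. \tag{11}$$

*Step 2: outside $E$, near-ties are unlikely.* Fix all variables except $y(s,a)$. Divide each of $\Pi_a$ and $\Pi_{a'}$ into at most $C/\eta$ classes, on each of which $\Psi$ varies by at most $\eta/4$. Outside $E$, an optimal pair lies in two classes whose ranges of $\Psi$ are at least $\eta/2$ apart.

For two such classes, take the supremum of $\beta(\bar\ell_nv_\pi)$ over each. The difference of the two suprema is monotone in $y(s,a)$ and changes at rate at least $\eta/2$. It therefore lies in $[-\varepsilon,\varepsilon]$ on a set of length at most $4\varepsilon/\eta$. Summing over pairs of classes gives

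$$\Pr(|Q-Q'|\le\varepsilon,\ E^c)\le C\varepsilon/\eta^3. \tag{12}$$

*Step 3: summing over nodes.* For $\varepsilon\le1$, take $\eta=\varepsilon^{1/4}$ in (11) and (12). With $B_1=B(1+2/\alpha)$, we obtain

$$\Pr(|Q-Q'|\le\varepsilon)\le C(t+1)^{B_1}\varepsilon^{\alpha^2/32}.$$

Let $G=32(B_1+d+2)/\alpha^2$ and $\varepsilon=\varepsilon_0(t+1)^{-G}$. The sum of these probabilities over all nodes and action pairs is at most

$$C\varepsilon_0^{\alpha^2/32}\sum_{t\ge0}(t+1)^{-2}.$$

This tends to zero with $\varepsilon_0$, which proves the lemma. ∎

### C. Proof of Theorem 1

Fix $(x,y)$ satisfying Lemma 4. By Bellman's equation, taking the unique maximizer of $Q(s,n,\cdot)$ at each node is optimal from every node. This policy is $\pi^\star$, which is unique up to histories of probability zero. Let $v^\star_{s,n}(\theta)$ be its value from $(s,n)$ in model $\theta$. Let $v^\star_{s,n,a}(\theta)$ be the value of taking $a$ first and following $\pi^\star$ afterwards. Define

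$$f_{s,n,a}=\bar\ell_n\,(v^\star_{s,n}-v^\star_{s,n,a}).$$

These functions do not depend on the sample, and their norms are at most $2V_{\max}$. If $a$ is the optimal action, then $f_{s,n,a}\equiv0$. Otherwise, for $|n|<T$, Lemma 4 gives

$$b(f_{s,n,a})\ge g_T:=\varepsilon_0T^{-G}/\beta(\Theta).$$

Take $T=\lceil K^{1/(4G+2)}\rceil$, and consider the event that

$$b(f_{s,n,a})\le(1+K^{-1/4})\,\hat b(f_{s,n,a})\quad\text{for all }s,n,a\text{ with }|n|<T. \tag{13}$$

A violation requires a deviation of at least $K^{-1/4}g_T/2$. By Hoeffding's inequality, (13) fails with probability at most

$$|S||A|T^d\exp\!\big(-\sqrt K\,g_T^2/(32V_{\max}^2)\big)\le CT^de^{-T/C}.$$

Let $\pi$ be a policy started at $s$ with first action $a$, and let $|n|<T$. Apply the performance-difference identity (Kakade & Langford, 2002) in each model, stopping the telescoping sum at depth $T$. This gives

$$\bar\ell_n(v^\star_{s,n}-v_\pi)=f_{s,n,a}+\sum_{s',n',a':\,|n|<|n'|<T}p_{s',n',a'}\,f_{s',n',a'}+h,\qquad\|h\|\le2V_{\max}\gamma^{T-|n|}. \tag{14}$$

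The coefficients $p_{s',n',a'}$ are nonnegative and independent of $\theta$. The reason is that $\bar\ell_n$ times the likelihood of any continuation to $(s',n')$ is a constant multiple of $\bar\ell_{n'}$.

Assume (13). Apply (14) to $\hat\pi$ at the initial node, and use $\hat b(v_{\pi^\star}-v_{\hat\pi})\le\delta$. Then

$$V_{\pi^\star}-V_{\hat\pi}\le(1+K^{-1/4})(\delta+2V_{\max}\gamma^T)+2V_{\max}\gamma^T.$$

This proves (i), with the stated probability, for any $c<1/(4G+2)$.

For (ii), suppose that $\hat\pi$ departs from $\pi^\star$ after a history of length at most $T/2$ that is consistent with $\hat\pi$ and ends at a node $(s,n)$. Let $\pi$ be its continuation from that history. By (13) and (14),

$$\hat b\big(\bar\ell_n(v^\star_{s,n}-v_\pi)\big)\ge g_T/2-2V_{\max}\gamma^{T/2}.$$

The right side is positive for large $K$. Switching to $\pi^\star$ after this history would then strictly increase $\hat V_{\hat\pi}$, which contradicts $\delta=0$. Also $K^c\le T/2$ for large $K$. Enlarging $C$ covers the finitely many remaining values of $K$. ∎

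### D. Proofs of Theorem 2 and Proposition 3

We use classical interpolation at Fekete points. The polynomials of degree at most $k$, restricted to $\Theta$, form a space of dimension $d_k\le(k+1)^d$. Choose $d_k$ points of $\Theta$ that maximize the absolute Vandermonde determinant. By Cramer's rule, their Lagrange basis polynomials satisfy $\|\psi_{k,i}\|\le1$. The interpolation operator $I_k$ therefore has norm at most $d_k$.

Listing the point masses at these points for $k=1,2,\dots$ gives a norming sequence with $D=d+1$. Each mass may also be spread over a sufficiently small neighborhood, which costs only a factor of 2 in (4).

In any task, the expected reward of the first $i$ steps is a polynomial in $\theta$ of degree at most $2i$. Hence

$$v_\pi\text{ is within }V_{\max}\gamma^{(k-1)/2}\text{ of a polynomial of degree at most }k. \tag{15}$$

**Lemma 5.** *For any task and any $\eta\in(0,1)$, there is a random variable $W$ such that*

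$$|(\hat b-b)(u)|\le W\|u\|^{1-\eta}\quad\text{for all }u=v_\pi-v_{\pi'}.$$

*It satisfies $\mathbb EW^2\le C/K$, and $W\le C\sqrt{\ln(e/\tau)/K}$ with probability at least $1-\tau$.*

*Proof.* Put $I_0=0$. By (15), $u=\sum_{k\ge1}(I_k-I_{k-1})u$, and the $k$-th term has norm at most

$$Cd_k\min\{\gamma^{k/2},\|u\|\}\le Cd_k\gamma^{\eta k/2}\|u\|^{1-\eta}.$$

Its coefficients in the basis $\psi_{k,i}$ are its values at the interpolation points, so they obey the same bound. We may thus take

$$W=\sum_{k,i}Cd_k\gamma^{\eta k/2}\,|(\hat b-b)(\psi_{k,i})|.$$

The weights have a finite sum $\Lambda$. Minkowski's inequality gives $\mathbb EW^2\le\Lambda^2/K$. Changing one sample changes $W$ by at most $2\Lambda/K$, so McDiarmid's inequality gives the tail bound. ∎

*Proof of Theorem 2.* Let $\beta=b^0+\sum_jx_j\rho_j$. As a function of $x_j$, the value $\max_\pi\beta(v_\pi)$ belongs to $\mathcal F$. By Lemma 2(b), for large $L$ the point $x_j$ fails to be $(Lj^{8/\alpha},1+\alpha)$-regular with probability at most $CL^{-\alpha/2}j^{-2}/\sigma$. Almost surely, then, one finite $L$ works for every $j$. Fix such a prior.

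For any policy $\pi$, put $u=v_{\pi^\star}-v_\pi$ and $\Delta=b(u)$. Lemma 1(b) gives

$$|\rho_j(u)|\le Cj^{4/\alpha}\Delta^p,\qquad p=\frac{1+\alpha}{2+\alpha}>\frac12.$$

Together with (4) and (15), this yields $\|u\|\le C(k+1)^C(\Delta^p+\gamma^{k/2})$ for every $k\ge1$.

Choose $\eta\in(0,1)$ with $p'=p(1-\eta)^2>1/2$. Take the least $k\ge1$ with $\gamma^{k/2}\le\Delta^p$, or let $k\to\infty$ if $\Delta=0$. This shows that $\|u\|\le C\Delta^{p(1-\eta)}$, with $C$ independent of $\pi$.

For $\pi=\hat\pi$, (1) and Lemma 5 give

$$\Delta\le\delta+(b-\hat b)(u)\le\delta+CW\Delta^{p'}.$$

So either $\Delta\le2\delta$ or $\Delta\le(2CW)^{1/(1-p')}$. The theorem follows with $1+c=1/(2(1-p'))>1$. ∎

*Proof of Proposition 3.* Among the optimal policies, choose $\pi^\star$ to minimize the norm of $u=v_{\pi^\star}-v_{\hat\pi}$. By (1) and Lemma 5, the regret is at most $W\|u\|^{1/2}$, so it tends to zero in probability. By compactness of the set of policies, $\|u\|$ then tends to zero in probability as well. Since $\|u\|$ is bounded, the Cauchy–Schwarz inequality bounds the expected regret by $(C\,\mathbb E\|u\|/K)^{1/2}=o(K^{-1/2})$. ∎

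### E. Proof of Proposition 4

Write $q=q_1$. For a sequence of $t$ flips that contains $k$ ones and ends in state 1, put $\ell(\theta)=\theta^k(1-\theta)^{t-k}$ and $f(\theta)=(\theta-q)\ell(\theta)$. Actions do not affect transitions, so the decisions after different sequences are optimized separately. Whenever $\hat b(f)$ and $b(f)$ have opposite signs, the regret is at least $\gamma^t|b(f)|$.

(a) Let $r=K^{-1/4}$, $t=\lceil K^{3/4}\rceil$ and $k=\lceil(q+r)t\rceil$. The function $\ell$ increases up to $k/t$ and decreases afterwards. For fixed $u$, Taylor expansion gives

$$\ln\frac{\ell(q+ur)}{\ell(k/t)}=-\frac{(u-1)^2+o(1)}{2q(1-q)}\,K^{1/4}. \tag{16}$$

Compare the contributions of $[q+r/2,q+r]$ and $[0,q]$ to $b(f)$. For large $K$, (16) gives

$$b(f)\ge r^2\ell(q+r/2)/C-\ell(q)\ge e^{-Ct}.$$

Consider the event that the first sample lies in $[q-2r,q-r]$ and no sample lies in $[q,q+5r]$. Its probability is at least $(r/C)(1-Cr)^K\ge e^{-CK^{3/4}}$. On this event, (16) gives

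$$K\hat b(f)\le-r\,\ell(q-2r)+K\,\ell(q+5r)<0.$$

The expected regret is therefore at least $\gamma^te^{-Ct}e^{-CK^{3/4}}$, as claimed.

(b) Let $m=b(\theta\ell)/b(\ell)$ be the posterior mean. As $t\to\infty$ the posterior concentrates near $k/t$, so these means are dense in $(0,1)$. Fix one sequence of flips. For $q\in(m+K^{-1/2},m+2K^{-1/2})$ we have

$$b(f)\le-b(\ell)K^{-1/2},\qquad\hat b(f)\ge\hat b\big((\theta-m)\ell\big)-2K^{-1/2}.$$

The variable $(\theta-m)\ell$ has mean zero and positive variance. By the central limit theorem, $\Pr(\hat b(f)>0)$ stays bounded away from zero for large $K$, uniformly over this interval of prices. The expected regret thus exceeds $\varepsilon_KK^{-1/2}$ on the whole interval once $K$ is large enough for the chosen sequence.

Let $U_i$ be the union of these intervals over all sequences and all sufficiently large $K\ge i$. Each $U_i$ is open and dense in $(0,1)$. By Baire's theorem, $\bigcap_iU_i$ is dense, and each of its points has the required property. ∎
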